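# On the Role of Node Labels in Graph Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chanpuriya, Musco, Sotiropoulos and Tsourakakis bounded the expected triangle count of an $n$-node generative model by $O(n^3\mathrm{Ov}^3)$, $O(n^3\mathrm{Ov}^{3/2})$ or $O(n^3\mathrm{Ov})$, according as the model is edge independent, node independent or fully dependent. Here the overlap $\mathrm{Ov}$ is the fraction of edges shared by two samples. We strengthen both bounds for dependent models using the *aligned overlap* $\mathrm{Ov}^*\le 1$, the fraction shared after the best relabeling of the nodes. The node independent bound gains a factor $(\mathrm{Ov}^*)^{3/2}+o(1)$. This is asymptotically optimal, including the constant, for every pair of overlaps. For arbitrary models we prove tight bounds on all moments of the triangle count of order between $2/5$ and $2/3$. At any fixed aligned overlap, node independent models turn out to produce asymptotically no more triangles than edge independent ones, while fully dependent models can produce polynomially more in a typical sample. The node independent bound extends to every fixed subgraph.

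## 1 Introduction

A graph generative model should reproduce statistics of real networks, such as their high triangle counts, without returning nearly the same graph each time. Chanpuriya et al. [7, 8] quantified the tension between these goals using *overlap*. The main result of [8] is that the trade-off improves along a three-level hierarchy of edge dependency.

Overlap compares samples with their node labels fixed, so it can miss memorization. The extremal node independent model in [8] places a clique on a random set of nodes. Its overlap is small, although its samples are nearly isomorphic. A footnote in [7] proposes that, for dependent models, overlap should be maximized over permutations of the nodes. Neither paper analyzes that quantity.

All graphs below are simple and undirected. Let $e(G)$ and $\Delta(G)$ count the edges and triangles of $G$. Let $\mathrm{mcs}(G,F)$ be the largest number of edges in a graph isomorphic to a subgraph of both $G$ and $F$. For graphs on $[n]$, this is the maximum over permutations $\pi$ of the number of edges shared by $G$ and $\pi(F)$.

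**Definition 1 (Overlap and Aligned Overlap).** A model is a distribution over graphs on $[n]$. For independent samples $G,G'$, let $V=\mathbb E\,e(G)>0$ be its *volume*, and put $S=\mathbb E\,\mathrm{mcs}(G,G')$. Its *overlap* and *aligned overlap* are
$$\alpha=\mathrm{Ov}=\frac{\mathbb E\,e(G\cap G')}{V},\qquad \beta=\mathrm{Ov}^*=\frac SV .$$

Always $\alpha\le\beta\le1$. The bounds of [8] have the right order as functions of $n$ and $\alpha$ alone. We determine how they improve when $\beta$ is small.

**Contributions.**

- We multiply the node independent bound by $\beta^{3/2}+o(1)$ and show that the result is tight for all fixed $\alpha\le\beta$. It passes continuously from the edge independent bound at $\beta=\alpha$ to the earlier node independent bound at $\beta=1$.
- We prove a tight family of moment bounds for arbitrary models, valid for every $n$. Its weakest member implies the earlier fully dependent bound up to a constant.
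- We construct models that separate the fully dependent level from the other two even under aligned overlap. They also show that our $o(1)$ term cannot be dropped.
- We extend the node independent bound from triangles and cycles to all fixed subgraphs, with matching examples.

| Model | Bound on $\mathbb E\Delta/n^3$ in [8] | This paper |
|---|---|---|
| Edge independent | $\alpha^3/6$ | unchanged |
| Node independent | $\alpha^{3/2}/6$ | $\mathbb E\Delta/n^3\le\alpha^{3/2}(\beta^{3/2}+o(1))/6$ as $V\to\infty$ |
| Fully dependent | $\alpha/2$ | $(\mathbb E\Delta^r)^{1/r}/n^3=O_r(\alpha^{3/2}\beta^{1/r-3/2})$ for $\frac25<r\le\frac23$ |

*Table 1: Summary of the triangle bounds.*

## 2 Related Work

The edge independent trade-off is due to [7], and the hierarchy to [8]. Bu et al. [5] later gave dependent sampling schemes that raise subgraph densities while preserving edge marginals, and hence $\alpha$. We know of no subsequent strengthening of the upper bounds in [8].

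Chung, Erdős and Spencer [9] studied the common subgraphs forced by given numbers of nodes and edges. The maximum overlap of two independent samples has been studied for particular models, including Erdős–Rényi graphs [11] and random regular graphs [10]. Our results bound it from below for general models in terms of their triangle counts.

Gupta, Roughgarden and Seshadhri [15] decomposed triangle-dense graphs by cleaning them and repeatedly extracting neighborhoods. Lemma 3 uses that idea, with different accounting to obtain the exponent we need. Our treatment of general subgraphs follows the linear programming duality method of Friedgut and Kahn [13], which extends work of Alon [1]. When only edge density is constrained, Zeng [17] determined the sharp leading constant in the sparse limit. Finally, Section 5 exploits the well-known excess of triangles in high-dimensional geometric graphs [6]; see [2] for models on the hypercube.

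## 3 The Hierarchy under Aligned Overlap

We recall each level of the hierarchy of [8], state its bound, and give a tight example. The upper bounds are proved in Section 4.

### 3.1 Edge Independent (EI) Model

**Definition 2.** A model is *edge independent* if its edge indicators are mutually independent.

Such models satisfy $\mathbb E\Delta\le n^3\alpha^3/6$ [7, 8]. Nothing can be gained here. For fixed $p$, the model $G(n,p)$ asymptotically attains the bound and has $\alpha=p$ and $\beta=p+o(1)$, by Lemma 2 below.

### 3.2 Fully Dependent (FD) Model

**Definition 3.** The *fully dependent* level consists of all models.

**Theorem 1.** Let $2/5<r\le2/3$ and $\gamma=1/r-3/2\in[0,1)$. There is a constant $C_r$ such that every model satisfies
$$(\mathbb E\Delta^r)^{1/r}\le C_rV^{3/2}\beta^\gamma\le C_r\,n^3\alpha^{3/2}\beta^\gamma .$$

The case $r=2/3$ is elementary. Since $\Delta\le n\Delta^{2/3}$, it already gives the bound $\mathbb E\Delta=O(n^3\alpha)$ of [8]. The new content is the factor $\beta^\gamma$. By Markov's inequality, for every $\gamma\in[0,1)$, a sample from any model satisfies
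$$\Delta=O_\gamma(n^3\alpha^{3/2}\beta^\gamma)\quad\text{with probability at least }0.99. \tag{1}$$

To see that Theorem 1 is tight, fix $k\ge3$. With probability $\beta$, output a clique on a uniformly random set of $k$ nodes, and otherwise output the empty graph. The aligned overlap is exactly $\beta$, and $\alpha=\beta\binom k2/\binom n2$. Moreover,
$$(\mathbb E\Delta^r)^{1/r}=\beta^{1/r}\binom k3=\Theta(n^3\alpha^{3/2}\beta^\gamma).$$
As $n$ grows, these examples approach every pair $\alpha\le\beta$.

### 3.3 Node Independent (NI) Model

**Definition 4.** A model is *node independent* if it draws independent embeddings $x_1,\dots,x_n$ in a space $\mathcal E$, not necessarily identically distributed, and then includes each edge $ij$ independently with probability $\psi(x_i,x_j)$. Here $\psi:\mathcal E^2\to[0,1]$ is symmetric and measurable.

**Theorem 2.** Every node independent model satisfies the following.

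(a) If $V\ge4$, then for an absolute constant $C$,
$$\mathbb E\Delta\le\frac{n^3}{6}\,\alpha^{3/2}\left(\beta^{3/2}+\frac{C}{(\log V)^{1/8}}\right).$$

(b) For every $\gamma\in[0,1)$, we have $\mathbb E\Delta=O_\gamma(n^3\alpha^{3/2}\beta^\gamma+V)$.

In both parts, $n^3\alpha^{3/2}$ may be replaced by the smaller quantity $(2V)^{3/2}$.

Part (b) remains informative when $\beta$ is so small that the error term dominates in (a).

For tightness of (a), fix $0<\alpha\le\beta\le1$. Activate each node independently with probability $\sqrt{\alpha/\beta}$, and join each pair of active nodes with probability $\beta$. Every edge has marginal probability $\alpha$, so the overlap is $\alpha$. Matching the active nodes of two samples in increasing order shows that the aligned overlap is at least $\beta-o(1)$. Lemma 2 shows that it is at most $\beta+o(1)$. Finally,
$$\mathbb E\Delta=\binom n3(\alpha\beta)^{3/2}.$$

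In particular, fix $\varepsilon>0$ and require $\beta\le\varepsilon\le1$. As $n\to\infty$, the largest expected triangle count is $(1+o(1))n^3\varepsilon^3/6$ for both EI and NI models.

## 4 Proof of Main Results

### 4.1 Theoretical Preliminaries

We use two facts that also appear in [8]. First, Cauchy–Schwarz applied to the edge marginals gives $V\le\alpha\binom n2$. It therefore suffices to prove our bounds in terms of $V$. Second, Cauchy–Schwarz applied twice gives
$$\int f(x,y)g(y,z)h(z,x)\le\|f\|_2\|g\|_2\|h\|_2. \tag{2}$$
In particular, $\Delta(G)\le\frac{\sqrt2}{3}e(G)^{3/2}$.

Matrix norms and inner products are Frobenius unless stated otherwise. Our lower bounds on $S$ come from aligning each sample with a fixed template.

**Lemma 1.** Let $B$ be a fixed matrix indexed by a finite set of labels. Assign distinct labels to some nodes of a sample, by a rule that may depend on all the randomness used to generate it. Let $\tilde A$ be the resulting adjacency matrix on the labels, with zero rows and columns for unused labels. Then
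$$\mathbb E\langle\tilde A,B\rangle\le\sqrt{2S}\,\|B\|.$$
In particular, $\mathbb E\,\mathrm{mcs}(G,F)\le\sqrt{S\,e(F)}$ for every fixed graph $F$.

*Proof.* For an independent copy $\tilde A'$ we have $\langle\tilde A,\tilde A'\rangle\le2\,\mathrm{mcs}(G,G')$. Hence $\|\mathbb E\tilde A\|^2\le2S$, and Cauchy–Schwarz gives the first claim. For the second, take $B$ to be the adjacency matrix of $F$ and use an optimal alignment. ∎

The next lemma bounds $S$ from above in our examples.

**Lemma 2.** Suppose a model draws a random symmetric matrix $P$ and then includes edges independently with probabilities $P_{ij}$. If $P'$ is an independent copy of $P$, then
$$S\le\mathbb E\max_\pi\sum_{i<j}P_{ij}P'_{\pi(i)\pi(j)}+n^{3/2}\sqrt{\log n}.$$
The first term is at most $\mathbb E\sum_{i<j}P_{ij}^2$.

*Proof.* Condition on $P,P'$. For each $\pi$, the number of shared edges is a sum of $\binom n2$ independent Bernoulli variables. By Hoeffding's lemma, its deviation from its mean is sub-Gaussian with variance proxy $n^2/8$. The expected maximum of $n!$ such deviations is at most $\sqrt{(n^2/4)\log n!}$. The last claim follows from $ab\le(a^2+b^2)/2$. ∎

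### 4.2 Proofs of Triangle Count Bounds

**Fully dependent.** The main step shows that a graph with many triangles aligns well with one of very few templates.

**Lemma 3.** Let $m\ge1$ and $0<\delta\le1$. Put
$$T=\delta m^{3/2},\qquad \ell=5+2\log_2(1/\delta),\qquad \Lambda=864\ell^3.$$
There is a family $\mathcal F$ of $O(\ell^3)$ nonempty graphs, depending only on $m$ and $\delta$, with the following property. If $e(G)\le m$ and $T\le\Delta(G)\le2T$, then some $F\in\mathcal F$ satisfies
$$\frac{\mathrm{mcs}(G,F)^2}{e(F)}\ge\frac{\delta m}{\Lambda^3}.$$

*Proof. Step 1: cleaning.* Let $t(v)$ count the triangles of $G$ at $v$. Then $t(v)\le\min\{m,\deg(v)^2\}$ and $\sum_vt(v)\le6T$.

If $t(v)<\delta^2m/16$, then $t(v)\le\sqrt{t(v)}\deg(v)\le\delta\sqrt m\deg(v)/4$. Discarding all such nodes therefore loses at most $T/2$ triangles. Split the other nodes into at most $\ell$ classes of the form $m2^{-j-1}<t(v)\le m2^{-j}$.

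A random 3-coloring gives a triangle three different colors with probability $2/9$. By averaging, and then choosing one class for each color, we find disjoint sets $X,Y,Z$, each within a single class, such that at least
$$T/(9\ell^3)=96T/\Lambda$$
triangles have one node in each set. Call these triangles *crossing*.

Every $v\in X$ has $t(v)\le12T/|X|$, and similarly for $Y$ and $Z$. Consequently:

$(\ast)$ Deleting at most a $1/\Lambda$ fraction of one of the three sets destroys at most $12T/\Lambda$ crossing triangles.

*Step 2: extraction.* Let $e_X$ and $e_Y$ count the edges from $Z$ to $X$ and to $Y$. Set $a=\Lambda e_X/|Z|$ and $b=\Lambda e_Y/|Z|$. These quantities and the set sizes always refer to the original $X,Y,Z$. By symmetry assume $|X|/a\le|Y|/b$, and put $k=\lceil |X|/(\Lambda a)\rceil$.

Delete the nodes of $Z$ with more than $a$ neighbors in $X$, and those with more than $b$ neighbors in $Y$. Each deletion removes at most a $1/\Lambda$ fraction of $Z$.

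Now perform $k$ rounds. In each, choose a remaining $z\in Z$ lying in the most remaining crossing triangles. Record the bipartite graph between its remaining neighbors in $X$ and in $Y$, and delete those neighbors.

Before any round, at most $(k-1)a\le|X|/\Lambda$ nodes of $X$ and $(k-1)b\le|Y|/\Lambda$ nodes of $Y$ have been deleted. Four applications of $(\ast)$ show that at least $48T/\Lambda$ crossing triangles remain. We thus obtain $k$ node-disjoint bipartite graphs, each with sides of sizes at most $a$ and $b$ and with at least $48T/(\Lambda|Z|)$ edges. In particular, $a,b\ge1$.

*Step 3: two templates.* For $s\ge1$, let $\bar s$ be the least power of two that is at least $s$. Let $F_1$ consist of $\bar k$ disjoint copies of $K_{\bar a,\bar b}$, and let $F_2=K_{\overline{|X|},\overline{|Z|}}$. Then
$$\frac{\mathrm{mcs}(G,F_1)^2}{e(F_1)}\ge\frac{1}{8kab}\left(\frac{48kT}{\Lambda|Z|}\right)^2\ge\frac{288\,T^2|X||Z|}{\Lambda^6e_X^2e_Y},
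\qquad
\frac{\mathrm{mcs}(G,F_2)^2}{e(F_2)}\ge\frac{e_X^2}{4|X||Z|}.$$
Since $e_Y\le m$, the product of the two ratios is at least $T^2/(\Lambda^6m)=(\delta m/\Lambda^3)^2$. So one of the templates satisfies the required inequality.

*Step 4: counting templates.* Put $J=\Lambda/\delta$. We have $|X|m\ge T/\Lambda$ and $|X|\delta^2m/16\le6T$, and likewise for $Y,Z$. Hence
$$\sqrt m/J\le|X|,|Y|,|Z|\le J\sqrt m.$$
Both $e_X|Y|$ and $e_Y|X|$ are at least $T/\Lambda$, so $m/J^2\le e_X,e_Y\le m$. It follows that
$$\sqrt m/J^3\le a,b\le J^2\sqrt m,\qquad 1\le k\le\lceil J^4\rceil.$$
Each rounded parameter has $O(\log J)=O(\ell)$ possible values, and a template has at most three parameters. ∎

*Proof of Theorem 1.* For $r=2/3$, use $\Delta^{2/3}\le e(G)$. Assume now that $r<2/3$.

For $m\in\{1,2,4,\dots\}$ and $\delta\in\{1,\frac12,\frac14,\dots\}$, let $p_{m,\delta}$ be the probability that
$$m/2<e(G)\le m\quad\text{and}\quad\delta m^{3/2}\le\Delta(G)<2\delta m^{3/2}.$$
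These events cover all samples that contain a triangle. Markov's inequality gives $p_{m,\delta}\le2V/m$. Lemmas 3 and 1 give
$$p_{m,\delta}\sqrt{\delta m/\Lambda^3}\le\sum_{F\in\mathcal F}\frac{\mathbb E\,\mathrm{mcs}(G,F)}{\sqrt{e(F)}}=O(\ell^3\sqrt S).$$
Thus $p_{m,\delta}=O(s_\delta/\sqrt m)$, where $s_\delta=\ell^8\sqrt{S/\delta}$. Therefore
$$\mathbb E\Delta^r\le O(1)\sum_\delta\delta^r\sum_m m^{3r/2}\min\left\{\frac Vm,\frac{s_\delta}{\sqrt m}\right\}.$$

Since $1/3<r<2/3$, the inner terms decay geometrically on both sides of $m=(V/s_\delta)^2$. Their sum is $O_r(V^{3r-1}s_\delta^{2-3r})$. As $2-3r<1$, we obtain
$$\mathbb E\Delta^r\le O_r\big(V^{3r-1}S^{1-3r/2}\big)\sum_\delta\delta^{5r/2-1}\big(5+2\log_2(1/\delta)\big)^8 .$$
The series converges because $r>2/5$. Substituting $S=\beta V$ finishes the proof. ∎

**Node independent.** We encode the model as a single kernel. Let $\Omega=[n]\times\mathcal E$, with the measure $\mu$ that restricts on $\{i\}\times\mathcal E$ to the law of $x_i$. Define
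$$W((i,x),(j,y))=\psi(x,y)\,\mathbf 1[i\ne j].$$
For a graph $H$ on $v$ nodes, write
$$\hom(H,W)=\int\prod_{ij\in E(H)}W(\omega_i,\omega_j)\,d\mu^v.$$
Then $\mu(\Omega)=n$, $\int W=2V$, and $\hom(K_3,W)=6\,\mathbb E\Delta$.

The cut norm is $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$. We use two standard results about symmetric $[0,1]$-valued kernels, rescaled to a space of measure at most $M$ (see [16, Chapters 9 and 10]).

- *Weak regularity* [14]. For every integer $q\ge2$, there is a partition $\mathcal P$ with at most $q$ parts whose block average $W_{\mathcal P}$ satisfies $\|W-W_{\mathcal P}\|_\square=O(M^2/\sqrt{\log q})$.
- *Counting lemma.* $|\hom(H,W)-\hom(H,U)|\le e(H)M^{v-2}\|W-U\|_\square$.

**Lemma 4.** Restrict $W$ to a measurable set $\Omega_0\subseteq\Omega$ of measure at most $M$, where $M\ge4$. There is a symmetric $U:\Omega_0^2\to[0,1]$ such that
$$\int U\le2V,\qquad\int U^2\le2S,\qquad\|W-U\|_\square=O(M^2/\sqrt{\log M}).$$

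*Proof.* Apply weak regularity with $q=\lfloor\sqrt M\rfloor$. Let $\mu_a$ be the measures of the parts and $w_{ab}$ the block averages. Put
$$I=\int W_{\mathcal P}^2=\sum_{a,b}w_{ab}^2\mu_a\mu_b.$$
Reserve $\lceil\mu_a\rceil$ labels for part $a$, and let $B$ equal $w_{ab}$ between labels of parts $a$ and $b$. Then
$$\|B\|^2\le I+2qM+q^2=I+O(M^{3/2}).$$

In a sample, let $N_a$ count the nodes $i$ with $(i,x_i)$ in part $a$. Give these nodes the labels of that part until the labels run out. Put $N=\sum_aN_a$, and let $R=\sum_a(N_a-\lceil\mu_a\rceil)_+$ count those left without a label.

Each $N_a$ is a sum of independent indicators and has mean $\mu_a$, so its variance is at most $\mu_a$. The same reasoning applies to $N$. Hence
$$(\mathbb ER^2)^{1/2}\le\sum_a\sqrt{\mu_a}\le\sqrt{qM},\qquad\mathbb EN^2\le M^2+M.$$

Give weight $w_{ab}$ to each ordered adjacent pair of sampled nodes in parts $a,b$. The expected total weight is $\int WW_{\mathcal P}=I$. Pairs involving an unlabeled node contribute at most $2RN$. By Cauchy–Schwarz,
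$$\mathbb E\langle\tilde A,B\rangle\ge I-O(M^{7/4}).$$

For some $\xi=O(M^{7/4})$, Lemma 1 now gives
$$I-\xi\le\sqrt{2S(I+\xi)}\le S+(I+\xi)/2,$$
so $I\le2S+3\xi$. Take $U=W_{\mathcal P}$ if $I\le2S$, and $U=\sqrt{2S/I}\,W_{\mathcal P}$ otherwise. Both integral bounds hold. The cut norm bound follows from
$$\|U-W_{\mathcal P}\|_\square\le M\|U-W_{\mathcal P}\|_2\le M\sqrt{3\xi}=O(M^{15/8}).\qquad∎$$

*Proof of Theorem 2(a).* Let $d(\omega)=\int W(\omega,\cdot)\,d\mu$ and $\theta=(\log V)^{-1/8}$. Since $\int d=2V$, the set $\Omega_0=\{d\ge\theta\sqrt V\}$ has measure at most $M=2\sqrt V/\theta$. Triples with a point outside $\Omega_0$ contribute at most
$$3\int_{\Omega\setminus\Omega_0}d^2\le6\theta V^{3/2}$$
to $\hom(K_3,W)$.

Take $U$ from Lemma 4. By (2), $\hom(K_3,U)\le(2S)^{3/2}$. The counting lemma then gives
$$6\,\mathbb E\Delta\le(2S)^{3/2}+6\theta V^{3/2}+O\!\left(\frac{V^{3/2}}{\theta^3\sqrt{\log V}}\right)=(2V)^{3/2}\big(\beta^{3/2}+O(\theta)\big).\qquad∎$$

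*Proof of Theorem 2(b).* Let $Y_i$ consist of $x_i$ and the independent uniform variables used to decide the edges $ij$ with $j>i$. The $Y_i$ are independent and determine the sample.

The Efron–Stein inequality [4, Chapter 3] states that $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ is a function of the variables other than $Y_i$. If $t(i)$ counts the triangles at $i$, then $\Delta-t(i)$ does not depend on $Y_i$. With $0/0=0$, we get
$$\operatorname{Var}\sqrt\Delta\le\mathbb E\sum_i\Big(\sqrt\Delta-\sqrt{\Delta-t(i)}\Big)^2\le\mathbb E\sum_i\frac{t(i)^2}{\Delta}\le3V.$$
The last step uses $t(i)\le e(G)$ and $\sum_it(i)=3\Delta$.

By Chebyshev's inequality, $\sqrt\Delta\ge\mathbb E\sqrt\Delta-3\sqrt V$ with probability at least $2/3$. By Theorem 1 and Markov's inequality, $\Delta=O_\gamma(V^{3/2}\beta^\gamma)$ with probability at least $2/3$. These events intersect, so $(\mathbb E\sqrt\Delta)^2=O_\gamma(V^{3/2}\beta^\gamma+V)$. Adding the variance proves the claim. ∎

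## 5 Generative Models Leveraging High-Dimensional Geometry

Theorem 2(a) raises the question of whether (1) holds with $\gamma=3/2$. It does not.

**Theorem 3.** There is a constant $c>0$ such that, for arbitrarily small $\varepsilon>0$, there is an integer $N\le\varepsilon^{-O(1)}$ with the following property. For every integer $h\ge1$, some model on $n=hN$ nodes has
$$\beta\le\varepsilon\qquad\text{and}\qquad\Pr[\Delta\ge n^3\varepsilon^{3-c}]\ge\tfrac12.$$
For $h=1$, the model is node independent.

Letting $h\to\infty$ separates FD from NI models at a fixed aligned overlap, without relying on rare dense samples. Taking $h=1$ shows that the error term in Theorem 2(a) cannot be removed, even if the leading constant is increased.

**The model.** Fix $\eta=10^{-5}$, let $D$ be a large integer, and put
$$u=\eta^2D,\qquad p=\mathrm e^{-5u},\qquad R=(\mathrm e\,\eta^{-10})^u,\qquad N=\lceil R^{10}\rceil.$$
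For $x,y\in\{-1,1\}^D$, define
$$\kappa(x,y)=\prod_{l=1}^D(1+\eta x_ly_l),\qquad\psi=\min\{1,p\kappa\}.$$
Split the nodes into $N$ groups of size $h$, and draw an independent uniform point $x^i\in\{-1,1\}^D$ for each group. Join nodes in distinct groups $i,j$ independently with probability $\psi(x^i,x^j)$. There are no edges within a group.

The geometry multiplies the triangle count by $\exp(\Theta(\eta u))$, while alignment multiplies the overlap by only $\exp(O(\eta^2\log(1/\eta)u))$. The proof is in Appendix A.1.

## 6 Conclusion

Aligned overlap sharpens the triangle bounds at both dependent levels of the hierarchy. At fixed aligned overlap, the advantage of NI over EI models vanishes asymptotically, while FD models retain a polynomial advantage.

One exponent remains undetermined. Theorem 1 is tight for the moments it covers, but for the supremum of the $\gamma$ permitted in (1) we obtain only the range $[1,\,3/2-c]$. We also do not know the optimal error term in Theorem 2(a).

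## A Deferred Proofs and Further Results

### A.1 Proof of Theorem 3

All asymptotics are as $D\to\infty$, uniformly in $h$. Function norms use the uniform probability measure. Note that $R\ge1/p$, so $N\ge p^{-10}$.

**Triangles and volume.** Write $\chi_I(x)=\prod_{l\in I}x_l$, so that $\kappa(x,y)=\sum_{I\subseteq[D]}\eta^{|I|}\chi_I(x)\chi_I(y)$. Then
$$\mathbb E\kappa=1,\qquad\mathbb E\kappa^2=(1+\eta^2)^D\le\mathrm e^u,\qquad\mathbb E\kappa^4=(1+6\eta^2+\eta^4)^D\le\mathrm e^{7u}.$$
The triangle density of $\kappa$ is $(1+\eta^3)^D\ge\mathrm e^{\eta u/2}$. Also,
$$\|\kappa-\psi/p\|_2^2\le\mathbb E\big[\kappa^2\mathbf 1[\kappa>1/p]\big]\le p^2\,\mathbb E\kappa^4\le\mathrm e^{-3u}.$$
By (2), replacing $\kappa$ with $\psi/p$ changes the triangle density by at most $3\mathrm e^{u}\mathrm e^{-3u/2}=o(1)$. Hence
$$V=(1-o(1))\frac{pn^2}{2},\qquad\mathbb E\Delta\ge(1-o(1))\frac{n^3p^3\mathrm e^{\eta u/2}}6.$$
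Triangle indicators that involve disjoint sets of groups are independent, so $\operatorname{Var}\Delta=O(n^6/N)=o(n^6p^6)$. Thus, with probability $1-o(1)$,
$$\Delta\ge n^3p^3\mathrm e^{\eta u/2}/7. \tag{3}$$

**Reduction to low rank.** Let $\kappa_0$ keep the terms of $\kappa$ with $|I|\le5u$. There are at most $\eta^{-10u}(1+\eta^2)^D\le R$ such terms, and
$$\|\kappa-\kappa_0\|_2^2\le\mathrm e^{-5u}(1+\mathrm e\eta^2)^D\le\mathrm e^{-2u}.$$

Let $(x^i)$ and $(y^i)$ be the points of two independent samples. Let $M$ be the matrix $(\kappa(x^i,x^j))$ with its diagonal set to zero. Let $L=(\kappa_0(x^i,x^j))$, with its diagonal retained. Define $M',L'$ in the same way from the $y^i$. Then
$$\mathbb E\|M-L\|^2\le N^2\mathrm e^{-2u}+NR^2\le2N^2\mathrm e^{-2u},$$
and both $\mathbb E\|M\|^2$ and $\mathbb E\|L\|^2$ are $O(N^2\mathrm e^u)$.

A permutation of the nodes defines a doubly stochastic matrix $\Pi$, where $\Pi_{ij}$ is the fraction of group $i$ sent to group $j$. Since $\psi\le p\kappa$, the corresponding sum in Lemma 2 is at most $p^2h^2\langle M,\Pi M'\Pi^\top\rangle$. The operator norm of $\Pi$ is at most one, so
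$$\langle M,\Pi M'\Pi^\top\rangle\le\langle L,\Pi L'\Pi^\top\rangle+\|M-L\|\|M'\|+\|L\|\|M'-L'\|.$$
The last two terms have expectation $o(N^2)$. The first equals $N^2\|C(\Pi)\|^2$, where
$$C(\Pi)_{IJ}=\frac{\eta^{(|I|+|J|)/2}}{N}\sum_{i,j}\Pi_{ij}\chi_I(x^i)\chi_J(y^j),\qquad|I|,|J|\le5u.$$
Let $Q$ be the maximum of $\|C(\Pi)\|$ over all doubly stochastic $\Pi$. Since $n\ge p^{-10}$, Lemma 2 gives
$$S=O\big(p^2n^2(1+\mathbb EQ^2)\big). \tag{4}$$

**A fixed direction.** For a matrix $g$ of norm one, put $Q_g=\max_\Pi\langle g,C(\Pi)\rangle$. By Birkhoff's theorem, the maximum is attained at a permutation $\sigma$ of $[N]$, which depends on the points.

Choose $i$ uniformly and independently. Let $\nu$ be the density of the unconditional law of $(x^i,y^{\sigma(i)})$ relative to the uniform measure. Both marginals are uniform, because $i$ and $\sigma(i)$ are each uniform given the points. A union bound over the value of $\sigma(i)$ gives $\nu\le N$.

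Write $\hat\nu(I,J)=\mathbb E[\chi_I(x^i)\chi_J(y^{\sigma(i)})]$. Cauchy–Schwarz gives
$$(\mathbb EQ_g)^2\le\sum_{I,J}\eta^{|I|+|J|}\hat\nu(I,J)^2\le\frac12\sum_{I,J}\big(\eta^{2|I|}+\eta^{2|J|}\big)\hat\nu(I,J)^2.$$

Bonami's hypercontractive inequality [3] states that $\sum_J\eta^{2|J|}\hat f(J)^2\le\|f\|_{1+\eta^2}^2$ for every real function $f$ on the cube. Each function $f=\nu(x,\cdot)$ has mean one and takes values in $[0,N]$, so the right side is at most $N^{2\eta^2}$. Averaging over $x$ and using Parseval's identity yields
$$\sum_{I,J}\eta^{2|J|}\hat\nu(I,J)^2\le N^{2\eta^2}.$$
The other term is symmetric. Hence $\mathbb EQ_g\le N^{\eta^2}$.

**All directions.** Changing one of the $2N$ points changes $Q_g$ by at most $2R/N$. The bounded differences inequality [4, Theorem 6.2] therefore gives
$$\Pr[Q_g>N^{\eta^2}+1]\le\exp(-N/(4R^2)).$$
The unit sphere of matrices $g$ has a $\frac12$-net of size at most $5^{R^2}$, and $Q$ is at most twice the largest $Q_g$ on this net. Since $Q\le R$ always,
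$$\mathbb EQ^2\le4(N^{\eta^2}+1)^2+R^2\,5^{R^2}\mathrm e^{-R^8/4}=O(N^{2\eta^2})=O(\mathrm e^{\eta u/12}).$$
The last step uses $20\eta(1+10\log(1/\eta))<1/12$.

By (4), $\beta=O(p\,\mathrm e^{\eta u/12})$. Set $\varepsilon=p\,\mathrm e^{\eta u/9}$. Then $\varepsilon\to0$, $N\le\varepsilon^{-O(1)}$, and $\beta\le\varepsilon$ for large $D$. The right side of (3) equals $n^3\varepsilon^3\mathrm e^{\eta u/6}/7$. Since $1/\varepsilon\le\mathrm e^{5u}$, this exceeds $n^3\varepsilon^{3-c}$ for $c=\eta/31$ and large $D$. ∎

### A.2 Generalized Bounds for Arbitrary Subgraphs

Fix a graph $H$ with $v$ nodes and at least one edge, and let $\mathrm{inj}(H,G)$ count its labeled copies in $G$. A *fractional matching* of $H$ assigns weights $w_f\ge0$ to its edges, with total weight at most one at each node. Define
$$\Phi_H(a,b)=\min_w\prod_{f\in E(H)}a^{w_f}\,b^{\min\{w_f,\,1-w_f\}},$$
where the minimum is over fractional matchings.

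**Theorem 4.** Let $0<a\le b\le1$ and $n\ge4$. Every node independent model with $\alpha\le a$ and $\beta\le b$ satisfies
$$\mathbb E\,\mathrm{inj}(H,G)\le n^v\big(\Phi_H(a,b)+O_H(1/\sqrt{\log n})\big).$$
For fixed $a,b$ and all large $n$, some such model has $\mathbb E\,\mathrm{inj}(H,G)\ge c_Hn^v\Phi_H(a,b)$, where $c_H>0$ depends only on $H$.

For a $k$-cycle, $\Phi_H(\alpha,\beta)=(\alpha\beta)^{k/2}$, in place of $\alpha^{k/2}$ in [8]. The example of Section 3.3 attains this value with asymptotic constant one.

*Proof. Upper bound.* We have $\mathbb E\,\mathrm{inj}(H,G)\le\hom(H,W)$. Apply Lemma 4 with $\Omega_0=\Omega$ and $M=n$. Under the probability measure $\mu/n$, the resulting kernel satisfies $\|U\|_1\le a$ and $\|U\|_2^2\le ab$.

For a $[0,1]$-valued kernel and any fractional matching $w$, Finner's inequality [12] gives
$$n^{-v}\hom(H,U)\le\prod_{f:\,w_f>0}\|U\|_{1/w_f}.$$
If $0<s\le1/2$, then $\|U\|_{1/s}\le(ab)^s$ because $U\le1$. If $1/2\le s\le1$, Hölder's inequality gives
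$$\|U\|_{1/s}\le\|U\|_1^{2s-1}\|U\|_2^{2-2s}\le a^sb^{1-s}.$$
Minimizing over $w$ and applying the counting lemma proves the upper bound.

*Lower bound.* Put $A=\log(1/a)$ and $B=\log(1/b)$. Minimize $\sum_is_i+\sum_ft_f$ over $s,t\ge0$, subject to
$$s_i+s_j+t_f\ge A,\qquad s_i+s_j+2t_f\ge A+B\qquad(f=ij\in E(H)).$$
The dual program maximizes $\sum_f(Ay_f+(A+B)z_f)$ over $y,z\ge0$ such that $w=y+z$ is a fractional matching and $y_f+2z_f\le1$. Given $w$, the best choice is $z_f=\min\{w_f,1-w_f\}$. The common optimal value is therefore $\log(1/\Phi_H(a,b))$.

Take optimal $s,t$. Independently give each node type $i\in V(H)$ with probability $\mathrm e^{-s_i}/(3v)$, and a null type otherwise. Let $\psi=\max\{a/2,\mathrm e^{-t_f}\}$ on pairs of types forming an edge $f$ of $H$, and $\psi=a/2$ on all other pairs. The constraints imply
$$\frac a2\le\mathbb E\psi\le\frac a2+\frac a9,\qquad\mathbb E\psi^2\le\frac{a^2}4+\frac{ab}9\le\frac{13}{36}ab.$$
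All edge marginals are equal, so $\alpha=\mathbb E\psi\le a$. Lemma 2 gives $\beta\le\frac{13}{18}b+o(1)\le b$ for large $n$. Finally, every injection $V(H)\to[n]$ is a copy of $H$ with probability at least
$$(3v)^{-v}\exp\Big(-\sum_is_i-\sum_ft_f\Big)=(3v)^{-v}\,\Phi_H(a,b).\qquad∎$$
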